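\documentclass[a4paper,journal,onecolumn,11pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sd}{\Sigma\Delta}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Sigma-Delta Decimation with Requantization Approaches the Entropy Bound for Bandlimited Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Daubechies and Saab showed that decimating the output of a stable one-bit Sigma-Delta ($\sd$) scheme encodes bandlimited functions with uniform error $O(2^{-\cR/\lambda'})$ at $\cR$ bits per Nyquist interval, where $\lambda'>1$ is the oversampling rate left after decimation. We keep their filter, requantize its output, and obtain error at most $(1+\eta)\mu2^{-\cR}$ for signals of amplitude below $\mu$. This holds for every $\eta>0$, every $r$th order scheme that is stable on these signals, and all sufficiently large oversampling rates $\lambda$. The error remains $O(\lambda^{-r})$. No code with a local decoder has worst-case error below $\mu2^{-\cR}$. The encoder uses two finite look-up tables, which are not explicit but depend only on $\eta$. Without tables, and with linear reconstruction, we reach the constant $8/\pi+\eta$, with error $O(\lambda^{-r}\log\log\lambda)$. Some change to decimation is necessary: for the greedy first-order scheme with initial state $1/2$, unmodified decimation has worst-case error at least a constant times $2^{-\cR}\log\cR$, whatever the decoder.
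\end{abstract}

\section{Introduction}

An analog-to-digital converter is judged both by the demands it makes on analog hardware and by the number of bits it spends for a given accuracy. Sigma-Delta ($\sd$) quantization \cite{IY,DD} does well on the first count. It samples far above the Nyquist rate and needs only one imprecise comparator. Its output, however, is highly redundant. In practice the bit-stream is therefore \emph{decimated}, that is, passed through a cascade of moving averages and then down-sampled \cite{Candy,Hog}.

Daubechies and Saab \cite{DS} gave a deterministic analysis of this step. They proved that the reconstruction error is at most a constant times $2^{-\cR/\lambda'}$, where $\cR$ is the bit-rate and $\lambda'>1$ is the oversampling rate after decimation. For signals of amplitude $\mu$, the entropy bound is $\mu2^{-\cR}$. The two differ by the factor $1/\lambda'$ in the exponent, and by a constant that depends on the scheme and is exponential in its order. Letting $\lambda'$ tend to $1$ does not close the gap. We show that for the greedy first-order scheme a factor $\log\cR$ can remain, however the signal is reconstructed.

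In this note we close the gap by changing the way the decimated words are stored. For any stable scheme, any $\eta>0$, and all sufficiently large oversampling rates, we obtain error at most $(1+\eta)\mu2^{-\cR}$. Thus the exponent is optimal and the constant is arbitrarily close to optimal. The encoder rounds the decimated words and copies all but a bounded number of the digits of each to its output. The remaining digits go through two finite tables that depend on $\eta$ alone, and a few check digits are added. We also give two explicit encoders that need no tables and lose only a constant factor.

\subsection{Preliminaries}

For $0<\mu\le1$, let $B_\pi(\mu)$ be the set of real $f\in L^2(\R)$ with Fourier transform supported in $[-\pi,\pi]$ and with $|f(t)|<\mu$ for all $t$. A Nyquist interval is an interval of length one. Let $\U$ be the set of entire functions of exponential type at most $\pi$ that are real and bounded by $1$ on $\R$. Write $\sinc t=\sin(\pi t)/(\pi t)$. The sampling theorem states that
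\begin{equation}\label{eq:shannon}
H(t)=\sum_{n\in\Z}H(n)\sinc(t-n)
\end{equation}
for every entire $H$ of exponential type at most $\pi$ that is square integrable on $\R$. We also use $\sum_n\sinc^2(t-n)=1$. The letter $C$ denotes absolute constants, which may change from line to line.

Our codes store a fixed number of bits in each period of time, and the bit-rate $\cR$ is the number of bits per Nyquist interval. For a rate to be meaningful on the whole line, the decoder must not draw its information from arbitrarily distant bits. We call a decoder \emph{local} if for every $\beta>0$ there is a constant $A_\beta$ such that, for every $P>0$, its output on $[0,P]$ is determined to within $\beta$ by a fixed set of at most $\cR P+A_\beta$ stored bits. Reconstruction with a kernel that decays like $t^{-2}$ is local, and so are all the decoders constructed below.

\subsection{$\sd$ quantization and prior work}

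Let $(\Delta u)_n=u_n-u_{n-1}$. A one-bit $\sd$ scheme of order $r$ is \emph{stable} on $B_\pi(\mu)$ if, for each $f\in B_\pi(\mu)$ and each oversampling rate $\lambda>1$, it produces bits $q_n\in\{\pm1\}$ with
\begin{equation}\label{eq:sd}
f(n/\lambda)-q_n=(\Delta^ru)_n\quad(n\in\Z),\qquad \|u\|_\infty\le C_{\sd},
\end{equation}
where $C_{\sd}$ is independent of $f$ and $\lambda$. The greedy first-order scheme, $q_n=\mathrm{sign}(u_{n-1}+f(n/\lambda))$, run in both directions from an initial state $|u_0|<1$, has $\mu=C_{\sd}=1$. For $\mu<1$, stable schemes of every order were constructed in \cite{DD}. Families whose error is exponentially small in $\lambda$ were constructed in \cite{G,DGK}.

For an integer $\rho\ge1$, put $N=2\rho+1$ and $\lambda'=\lambda/N$. Define the moving average
\[
(S_\rho h)_n=\frac1N\sum_{|j|\le\rho}h_{n-j},
\]
and let $S_\rho^r$ be its $r$th power. \emph{Unmodified decimation} stores the words $(S^r_\rho q)_{Nn}$ at $\lambda'\log_2(N^r+1)$ bits per Nyquist interval. The main theorem of \cite{DS} gives a kernel that reconstructs $f$ from these words with error at most
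\begin{equation}\label{eq:DS}
C_{\sd}C_0^r\Big(\frac{\lambda'}{\lambda}\Big)^r=2C_{\sd}C_0^r\,2^{-\cR/\lambda'},\qquad \cR=\lambda'\log_2(2N^r).
\end{equation}
The constant $C_0$ is stated there to be independent of $\lambda'$. The lemma that supplies it assumes that $\lambda'$ exceeds a fixed number larger than $1$. Theorem~\ref{thm:lower} below shows that such a restriction is needed.

To our knowledge, \eqref{eq:DS} has remained the best uniform guarantee for decimation of bandlimited functions. Lin \cite{Lin1,Lin2} extended it to finite frames. In the frame setting, exponential decay in the bit-rate is also obtained by random encoding of $\sd$ bits \cite{IS} and by distributed noise shaping \cite{CG}. As for codes of unrestricted complexity, Kolmogorov and Tikhomirov \cite{KT} showed that accuracy $\cD$ costs asymptotically $\log_2(\mu/\cD)$ bits per Nyquist interval, and Buslaev and Vitushkin \cite{BV} refined this estimate. One could reconstruct $f$ from $q$ and then search an optimal net, but that net changes and grows with the accuracy. Our aim is to reach the entropy bound with the moving averages of \cite{DS} and tables that stay fixed.

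Several of our tools are classical. Rounding with error feedback is analyzed in \cite{SS}. Storing a sample modulo a constant and recovering it by prediction is the idea of modulo PCM \cite{ER}, developed further in \cite{BKR,OTHSW,RO}. Treating the overall shape of a codebook separately from its fine structure is standard in vector quantization \cite{EF}, and our covering argument is of the random kind used by Rogers \cite{Rogers}. The main new step is Lemma~\ref{lem:table}. It shows that blocks of Nyquist samples can be quantized independently, at almost no cost in rate, in such a way that the slowly decaying errors from different blocks do not accumulate in the uniform norm.

\section{Main results}

Fix a scheme satisfying \eqref{eq:sd}, and $\rho$ with $\lambda'\ge1$. We allow the down-sampling factor to differ from the averaging length $N$: it is an integer $M$ with $\lambda/2\le M\le\lambda$. Set
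\begin{equation}\label{eq:param}
\eps=\frac{C_{\sd}}{\mu}\Big(\frac{2\lambda'}{\lambda}\Big)^r,\qquad
\kappa=\Big(\frac\pi2\Big)^{r/\lambda'^2},\qquad
\alpha=1-\frac M\lambda .
\end{equation}
The \emph{decimated word} $y_s$ is $\mu^{-1}(S^r_\rho q)_{Ms}$, clipped to $[-1,1]$. It is defined for $s\in\Z$, and for all $s\in\frac12\Z$ when $M$ is even.

Given a set of equally spaced levels, \emph{rounding with feedback} means the following. Put $w_0=0$. For $n\ge1$, let $x_n$ be a level nearest to $y_n+w_{n-1}$, and define $w_n$ by
\begin{equation}\label{eq:feedback}
x_n=y_n+w_n+w_{n-1}.
\end{equation}
For $n\le0$, run the same rule backwards, rounding $y_n+w_n$. If the levels extend from $-1$ to $1$ or beyond, then by induction $|w_n|$ is at most half their spacing. Note the plus sign in \eqref{eq:feedback}: the error is suppressed at the Nyquist frequency, not at frequency zero.

Our main encoder has two further parameters, a power of two $m=2^\ell$ and an integer $b\ge4\ell$. It requires $M$ to be even. Put
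\[
L=m^3,\qquad \sigma=1/L,\qquad \delta=2^{-b},\qquad \gamma=\sigma\delta,\qquad \Gamma=\tfrac12+m\Z .
\]
A \emph{block} is a translate of $I=\{1,\dots,L\}$ by a multiple of $L$. The encoder does three things.

\begin{enumerate}
\item It rounds $(y_n)_{n\in\Z}$ with feedback to $x_n\in\gamma\Z$. It then splits the binary digits of $x_n$ into a head, a middle and a tail:
\[
x_n=h_n+p_n+\delta z_n,\qquad h_n\in\sigma\Z,\quad p_n\in m\delta\Z\cap[0,\sigma),\quad z_n\in\sigma\Z\cap[0,m).
\]
\item It copies the $b-4\ell$ bits of each $p_n$ to the output. In each block, it replaces the vector of heads by an index read from one table, and the vector of tails by an index read from a second table.
\item For $a\in\Gamma$, it rounds $y_a$ to a nearest $x_a\in\gamma\Z$ and stores the \emph{check word} $x_a\bmod m\delta$. For $a\in\frac12+bL\Z$, it also stores $x_a$ in full.
\end{enumerate}

\begin{theorem}\label{thm:main}
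There are absolute constants $C$ and $m_0$ such that, for every power of two $m\ge m_0$, there exist two finite tables, depending only on $m$, with the following property. Take any one-bit $r$th order scheme that is stable on $B_\pi(\mu)$, any $\rho$ with $\lambda'\ge1$, any even $M\in[\lambda/2,\lambda]$, and any integer $b$ with
\begin{equation}\label{eq:b}
m^3\eps\le2^{-b}\le m^{-4}.
\end{equation}
Then the following hold for all $f\in B_\pi(\mu)$ and $t\in\R$.
\begin{enumerate}
\item[(i)] A local decoder produces from the stored bits a function $\tilde f$ with
\[
|\tilde f(t)-f(t)|\le\mu\kappa\Big(1+\frac Cm\Big)2^{-b}=:\cD .
\]
\item[(ii)] The number of bits stored per Nyquist interval is at most
\[
\frac\lambda M\Big(b+\frac{C\log_2m}{m}\Big)=:\cR .
\]
\item[(iii)] If $\alpha>0$, there is a kernel $\tilde g$, independent of $f$, such that
\[
\Big|\sum_{n\in\Z}c_n\,\tilde g(t-nM/\lambda)-f(t)\Big|\le\cD+C\mu\kappa\big(\eps+m\alpha2^{-b}\big)\ln\frac1\alpha .
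\]
Here $c_n$ is the sum of $p_n$ and two table entries. The check words are not used.
\end{enumerate}
Consequently
\begin{equation}\label{eq:RD}
\cD(\cR)=\Big(1+\frac Cm\Big)m^{C/m}\,\kappa\,\mu\,2^{-(1-\alpha)\cR}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
Let $\eta>0$. There is an $m$, depending only on $\eta$, such that for every $r$th order scheme that is stable on $B_\pi(\mu)$ and all sufficiently large $\lambda$, one can choose $\rho$, $M$ and $b$ so that the error in (i) is at most
\[
(1+\eta)\,\mu\,2^{-\cR},\qquad\text{with}\quad 2^{-\cR}=O(\lambda^{-r}).
\]
Another choice of $M$ and $b$ gives the same bound for the kernel formula in (iii), with $2^{-\cR}=O(\lambda^{-r}\log\log\lambda)$. The implied constants and the threshold for $\lambda$ depend on $\eta$, $\mu$ and the scheme.
\end{corollary}

\begin{remark}
Theorem~\ref{thm:main} can be compared with \eqref{eq:DS} at the same $\rho$. If $m^7\eps\le1$, the largest $b$ allowed by \eqref{eq:b} gives $\cD\le Cm^3C_{\sd}(\pi\lambda'/\lambda)^r$, an error bound of the same form. But $C_{\sd}$ is absent from \eqref{eq:RD}, and $\lambda'$ no longer divides $\cR$. When $\lambda$ is an even integer we may take $\alpha=0$. If also $\lambda'\ge\sqrt r$, then $\cD\le C\mu2^{-\cR}$ with one constant for all orders and all schemes.
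\end{remark}

The tables have $2^{O(m^3\log m)}$ entries and one of them comes from an existence argument, so we do not propose them for practical use. The next two encoders are explicit.

\begin{theorem}\label{thm:explicit}
Take a scheme that is stable on $B_\pi(\mu)$, $\rho$ with $\lambda'\ge1$, an integer $M\in[\lambda/2,\lambda]$, and an integer $b\ge3$. Let $f\in B_\pi(\mu)$.
\begin{enumerate}
\item[(i)] Suppose that $\alpha>0$. Round $(y_n)$ with feedback to $2^b$ equally spaced levels from $-1$ to $1$, so that $\cR=b\lambda/M$. Then, with the same kernel $\tilde g$,
\[
\Big|\sum_{n\in\Z}x_n\,\tilde g(t-nM/\lambda)-f(t)\Big|\le\mu\kappa\Big(\frac{8/\pi+C\alpha\ln(1/\alpha)}{2^b-1}+C\eps\ln\frac1\alpha\Big).
\]
For each $\eta>0$ and all large $\lambda$, the parameters can be chosen so that this is at most $(8/\pi+\eta)\mu2^{-\cR}$, with $2^{-\cR}=O(\lambda^{-r}\log\log\lambda)$.
\item[(ii)] Suppose that $M$ is even and $2\eps\le2^{-b}$. Quantize each $y_s$, $s\in\frac12\Z$, with the uniform $b$-bit quantizer on $[-1,1]$. Keep all $b$ bits at the integers and at every $b$th point of $\frac12+\Z$, and keep only the last three bits elsewhere. The bit-rate is at most $\cR=(b+4)\lambda/M$, and a local decoder has error at most
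\[
4\mu\kappa2^{-b}=64\,\kappa\,\mu\,2^{-(1-\alpha)\cR}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The scheme and the filter enter the proofs only through \eqref{eq:noise} and \eqref{eq:undo} below. Suppose that a quantizer with a bounded alphabet satisfies $|f(t)-\lambda^{-1}\sum_nq_ng(t-n/\lambda)|\le\mu\eps/2$ on $B_\pi(\mu)$, for some $\eps>0$ and some Schwartz function $g$. Truncating $g$ gives a finite filter whose output is within $\mu\eps$ of the samples of $f$. With this filter in place of $S^r_\rho$, the displayed bounds of Theorems~\ref{thm:main} and~\ref{thm:explicit} hold with this $\eps$ and with $\kappa=1$. This covers multi-bit schemes and the exponentially accurate schemes of \cite{G,DGK}.
\end{remark}

We end with two lower bounds. The second is a standard volume estimate, included because we need it with its exact constant.

\begin{theorem}\label{thm:lower}
\leavevmode
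\begin{enumerate}
\item[(i)] Consider the greedy first-order scheme with $u_0=1/2$, and let $3\le N<\lambda$. Any reconstruction from the words $(S_\rho q)_{Nn}$, linear or not, has worst-case uniform error on $B_\pi(1)$ at least
\[
\frac{\Lambda}{5\lambda},\qquad\text{where}\quad\Lambda=\max\Big\{1,\ \min\Big\{\lambda,\ \ln\frac1{2(\lambda'-1)}\Big\}\Big\}.
\]
In terms of the bit-rate $\cR=\lambda'\log_2(N+1)$, this is at least $C^{-1}2^{-\cR}\ln\cR$.
\item[(ii)] Any code for $B_\pi(\mu)$ with bit-rate $\cR$ and a local decoder has worst-case uniform error at least $\mu2^{-\cR}$.
\end{enumerate}
\end{theorem}

\begin{remark}
For even $\lambda$ and $N=\lambda-1$, part (i) gives an error of order at least $\lambda^{-1}\ln\lambda$. Hence $C_0$ in \eqref{eq:DS} cannot stay bounded as $\lambda'\to1$. The order $2^{-\cR}\ln\cR$ is attained by unmodified decimation: apply \eqref{eq:plain} and \eqref{eq:undo} below with $M=N$ and $\alpha$ of order $1/\ln\lambda$.
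\end{remark}

\section{Proof of Theorem \ref{thm:main} and Corollary \ref{cor}}

The lemmas used here are proved in the Appendix. We first reduce the problem to the coding of noisy Nyquist samples. Let $F$ be the result of applying to $f$, $r$ times, the average $f\mapsto N^{-1}\sum_{|j|\le\rho}f(\cdot-j/\lambda)$. Put
\[
\tau=M/\lambda=1-\alpha,\qquad G(t)=\mu^{-1}F(\tau t).
\]
Then $G\in\U$, and $G$ has type at most $\pi(1-\alpha)$. Since $(S_\rho\Delta u)_n=(u_{n+\rho}-u_{n-\rho-1})/N$ and $S_\rho$ commutes with $\Delta$, \eqref{eq:sd} gives $|F(n/\lambda)-(S_\rho^rq)_n|\le C_{\sd}(2/N)^r$. Clipping can only bring a word closer to $G(s)\in[-1,1]$. Therefore
\begin{equation}\label{eq:noise}
|y_s-G(s)|\le\eps .
\end{equation}
By Lemma~\ref{lem:inverse},
\begin{equation}\label{eq:undo}
f(t)=\mu\sum_{k\in\Z}d_k\,G\Big(\frac{t-k}\tau\Big),\qquad\sum_k|d_k|\le\kappa .
\end{equation}
Substituting an approximation of $G$ into \eqref{eq:undo} multiplies its uniform error by at most $\mu\kappa$. So it suffices to approximate $G$. Since $\eps\le\gamma$ by \eqref{eq:b}, and $|w_n|\le\gamma/2$, we have
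\begin{equation}\label{eq:x}
|x_s-G(s)|\le2\gamma\qquad(s\in\Z\cup\Gamma).
\end{equation}

\emph{The tables, and the proof of (ii).} Assume $m\ge4$. Let $Q=[-1,1]^L$ and
\begin{equation}\label{eq:K}
K=\{(H(n))_{n\in I}:H\in\U\},\qquad V=\vol K .
\end{equation}
The set $K$ is convex, symmetric and contained in $Q$. For $\xi\in Q$, the function $\sum_{n\in I}\xi_n\sinc(t-n)$ is bounded by $\sqrt L$, by the Cauchy--Schwarz inequality. Thus $Q\subset\sqrt L\,K$, and in particular $V>0$. We will not need the value of $V$, because it cancels between the two tables.

Let $h$ be the vector of heads in some block. The cube $h+[0,\sigma)^L$ contains the vector of the $x_n$ in that block. Since $\U$ is translation invariant and $2\gamma\le\sigma$, \eqref{eq:x} gives
\[
h+[0,\sigma)^L\subset K+2\sigma Q\subset(1+2m^{-3/2})K\subset(1+1/m)K .
\]
The first table numbers all $h\in\sigma\Z^L$ whose cube lies in $(1+1/m)K$. The cubes are disjoint, so there are at most
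\begin{equation}\label{eq:heads}
V(1+1/m)^Lm^{3L}
\end{equation}
such vectors. The heads are thus stored without loss.

The second table sends a vector of tails $z$ to the index of $Tz$ in the range of $T$, where $T$ is the map of Lemma~\ref{lem:table}. The number of indices is at most
\begin{equation}\label{eq:tails}
V^{-1}m^L2^{C\ell m^2}.
\end{equation}
Both tables depend only on $m$.

By \eqref{eq:heads} and \eqref{eq:tails}, the two indices together take at most $4\ell L+C\ell m^2$ bits per block. The middles take $(b-4\ell)L$ bits, and the $m^2$ check words take $4\ell m^2$ bits. A full word $x_a$ takes at most $b+3\ell+2\le2b$ bits and occurs once in $b$ blocks. On average, then, a block costs at most $bL+C\ell m^2$ bits. It lasts $LM/\lambda$ Nyquist intervals, and (ii) follows.

\emph{Proof of (i).} Apply $T$ to the sequence $z$ block by block, and put $e=z-Tz$. The decoder knows
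\begin{equation}\label{eq:c}
c_n:=h_n+p_n+\delta(Tz)_n=x_n-\delta e_n .
\end{equation}
Suppose that it also knows $x_a$ for some $a\in\Gamma$. With the coefficients $k_a$ of Lemma~\ref{lem:interp}, it forms
\[
\tilde G(t)=x_a\cos\pi(t-a)+\sum_nc_nk_a(t,n),\qquad a\le t\le a+m .
\]
Subtract the expansion \eqref{eq:valiron} of $G$. Using \eqref{eq:x}, \eqref{eq:c} and Lemma~\ref{lem:table}, we obtain
\begin{equation}\label{eq:Gerr}
|\tilde G(t)-G(t)|\le2\gamma(1+\pi m)+\delta\,|E(t)-E(a)\cos\pi(t-a)|\le\Big(1+\frac Cm\Big)\delta .
\end{equation}
If $m_0$ is large enough, it follows that $|\tilde G(a+m)-x_{a+m}|\le2\delta<m\delta/2$. Hence $x_{a+m}$ is the number nearest to $\tilde G(a+m)$ that has the stored residue modulo $m\delta$. Starting from each full word, the decoder recovers in this way every $x_a$, $a\in\Gamma$, exactly. So \eqref{eq:Gerr} holds on each interval $[a,a+m)$, and \eqref{eq:undo} gives the bound in (i).

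The series defining $\tilde G$, and the series in \eqref{eq:undo}, have tails that tend to zero uniformly in the signal. There is room for a truncation error in the recovery of $x_{a+m}$, and the full words occur periodically. The decoder is therefore local.

\emph{Proof of (iii).} Let $\phi(t)=\sinc(t)\sinc(\alpha t)$. Applying \eqref{eq:shannon} to $s\mapsto G(s)\sinc(\alpha(t-s))$ at $s=t$ gives $G(t)=\sum_nG(n)\phi(t-n)$. By \eqref{eq:noise} and Lemma~\ref{lem:kernel},
\begin{equation}\label{eq:plain}
\Big|\sum_ny_n\phi(t-n)-G(t)\Big|\le C\eps\ln\frac1\alpha .
\end{equation}
With the sequence $v$ of Lemma~\ref{lem:table}, we have
\[
c_n-y_n=(w_n+w_{n-1})-\delta(v_n+v_{n-1}),\qquad \|w\|_\infty\le\gamma/2,\quad\|v\|_\infty\le m .
\]
Lemma~\ref{lem:kernel} now gives
\[
\Big|\sum_n(c_n-y_n)\phi(t-n)\Big|\le C\gamma+\delta|E(t)|+C\delta m\alpha\ln\frac1\alpha\le\Big(1+\frac Cm\Big)\delta+C\delta m\alpha\ln\frac1\alpha .
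\]
Add \eqref{eq:plain} and apply \eqref{eq:undo}. This proves (iii) with
\begin{equation}\label{eq:g}
\tilde g(t)=\mu\sum_kd_k\,\phi\Big(\frac{t-k}\tau\Big).
\end{equation}
Finally, \eqref{eq:RD} follows by eliminating $b$ between (i) and (ii). \qed

\begin{proof}[Proof of Corollary \ref{cor}]
Choose $m$ with $(1+C/m)m^{C/m}\le(1+\eta)^{1/4}$. Choose $\lambda_0\ge1$ with $(\pi/2)^{r/\lambda_0^2}\le(1+\eta)^{1/4}$, and let $N$ be the largest odd integer not exceeding $\lambda/\lambda_0$. Then $\kappa\le(1+\eta)^{1/4}$, and $\eps$ is of exact order $\lambda^{-r}$ as $\lambda\to\infty$.

For the first claim, let $M$ be the largest even integer not exceeding $\lambda$, and let $b$ be the largest integer satisfying \eqref{eq:b}. Then $\alpha<2/\lambda$ and $\cR=r\log_2\lambda+O(1)$. Hence $2^{\alpha\cR}\to1$, and the claim follows from \eqref{eq:RD}.

For the second claim, let $M$ be the largest even integer not exceeding $\lambda(1-(\ln\lambda)^{-2})$. Let $b$ be the largest integer with $2^{-b}\ge A\eps\ln(1/\alpha)$, where $A$ is a constant. For large $\lambda$, condition \eqref{eq:b} holds and $2^{-\cR}=O(\lambda^{-r}\log\log\lambda)$. Again $\alpha\cR\to0$. The bound in (iii) is at most $(1+C/A+o(1))\cD$, so it suffices to take $A$ large in terms of $\eta$.
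\end{proof}

\section{Proof of Theorem \ref{thm:explicit}}

The estimates \eqref{eq:noise}, \eqref{eq:undo} and \eqref{eq:plain} do not involve $m$ or $b$, and remain valid.

To prove (i), note that the spacing of the levels is $2/(2^b-1)$, so $\|w\|_\infty\le1/(2^b-1)$. By \eqref{eq:feedback} and Lemma~\ref{lem:kernel},
\[
\Big|\sum_n(x_n-y_n)\phi(t-n)\Big|\le\frac{8/\pi+C\alpha\ln(1/\alpha)}{2^b-1}.
\]
Adding \eqref{eq:plain} and applying \eqref{eq:undo} gives the stated bound, with the kernel \eqref{eq:g}. For the last assertion, choose $N$, $M$ and $b$ as in the second part of the proof of Corollary~\ref{cor}, with $\lambda_0$ and $A$ large.

To prove (ii), let $\delta=2^{-b}$. Divide $[-1,1]$ into $2^b$ equal cells, numbered in order, and let $c_s$ be the midpoint of the cell containing $y_s$. Then $|c_s-G(s)|\le3\delta/2$. Suppose that $c_a$ is known for some $a\in\frac12+\Z$. By Lemma~\ref{lem:interp}, the function $\tilde G_a(t)=c_a\cos\pi(t-a)+\sum_nc_nk_a(t,n)$ satisfies
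\[
|\tilde G_a(t)-G(t)|\le\tfrac32\delta\,(1+\pi|t-a|).
\]
In particular, $|\tilde G_a(a+1)-c_{a+1}|\le\frac32(2+\pi)\delta<8\delta$. Midpoints whose numbers share their last three bits are at least $16\delta$ apart, so $c_{a+1}$ is determined. Starting from the words stored in full, the decoder recovers all the $c_a$. Using for each $t$ a nearest $a$, it approximates $G(t)$ to within $\frac32(1+\frac\pi2)\delta<4\delta$. Now apply \eqref{eq:undo}. Locality follows as before. On average, at most $b+3+1$ bits are stored per $M$ input bits. \qed

\section{Proof of Theorem \ref{thm:lower}}

For (i), we construct $f$ such that $f$ and $-f$ have the same decimated words. We first find a real $\Psi\in L^2(\R)$, with spectrum in $[-\pi,\pi]$, such that for all $k\in\Z$ and $t\in\R$,
\begin{equation}\label{eq:Psi}
|\Psi(k/\lambda')|\le2,\qquad|\Psi(t)-\Psi(t-1/\lambda)|\le\pi,\qquad\Psi(1/\lambda)-\Psi(0)\ge\Lambda/\lambda .
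\end{equation}
Since $\lambda>3$, we have $\sin(\omega/\lambda)\ge1/\lambda$ for $\omega\in[\pi/2,\pi]$. If $\Lambda=1$, then $\Psi(t)=\int_{\pi/2}^\pi\sin(\omega t)\,d\omega$ will do. If $\Lambda>1$, put $\xi_0=\frac\pi2e^{-\Lambda}\ge\pi(\lambda'-1)$ and
\[
\Psi(t)=\int_{\xi_0}^{\pi/2}\sin\big((\pi\lambda'-\xi)t\big)\frac{d\xi}\xi .
\]
The frequencies $\pi\lambda'-\xi$ lie in $[\pi/2,\pi]$, and the measure $d\xi/\xi$ has mass $\Lambda$. This gives the third property. It also gives $|\Psi'|\le\pi\Lambda\le\pi\lambda$, and hence the second. At $t=k/\lambda'$ we have $|\Psi(t)|=|\int_{\xi_0}^{\pi/2}\sin(\xi t)\,d\xi/\xi|$. The first property follows because $\int_0^x\sin\xi\,d\xi/\xi\in[0,2]$ for all $x\ge0$.

Let $n_k=Nk+\rho$. Since $\Psi$ vanishes at infinity, we can choose $J$ so that $\Phi(t)=\frac15\Psi(t-n_J/\lambda)$ has $|\Phi(0)|<1/10$. Put $f(t)=\Phi(t)-\Phi(t-1/\lambda)$. By \eqref{eq:Psi},
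\[
f\in B_\pi(1),\qquad\|f\|_\infty\ge\frac\Lambda{5\lambda},\qquad|\Phi(n_k/\lambda)-\Phi(0)|<\frac12\quad(k\in\Z).
\]
The state of the greedy scheme satisfies $|u_n|\le1$. As the $q_n$ are odd, it also satisfies $u_n\equiv\frac12+\Phi(n/\lambda)-\Phi(0)-n\pmod2$. These two facts force
\[
u_{n_k}=\tfrac12(-1)^{n_k}+\Phi(n_k/\lambda)-\Phi(0),
\]
since the right side lies in $(-1,1)$ and has the correct residue. Summing \eqref{eq:sd} over $n_{k-1}<n\le n_k$ gives
\[
N(S_\rho q)_{Nk}=\Phi(n_k/\lambda)-\Phi(n_{k-1}/\lambda)-u_{n_k}+u_{n_{k-1}}=-(-1)^{n_k}.
\]
The same computation applies to $-\Phi$. So $f$ and $-f$ have the same words, and any reconstruction errs by at least $\Lambda/(5\lambda)$ on one of them.

To express this in terms of $\cR$, put $x=\lambda'-1$. Since $N+1\ge4$, we have $(N+1)^{3x/4}\ge1+x$. Therefore
\[
2^\cR\,\frac\Lambda\lambda\ge\Lambda\frac{(N+1)^x}{1+x}\ge\Lambda\,2^{\cR x/(4+4x)}.
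\]
Note that $2\le\cR\le\lambda$. If $x\le\cR^{-1/2}$, then $\Lambda\ge\max\{1,\ln(\sqrt\cR/2)\}$. Otherwise the last factor is at least $2^{\sqrt\cR/8}$. In both cases the product is at least $C^{-1}\ln\cR$.

For (ii), let $\cD$ be the worst-case error and fix $\beta>0$. Let $P=2n+1$. By locality, the restrictions of $B_\pi(\mu)$ to $[0,P]$ are covered by at most $2^{\cR P+A_\beta}$ closed balls of radius $\cD+\beta$ in the uniform norm. Let $X$ be the $P$-dimensional space of real trigonometric polynomials of period $P$ and degree at most $n$, and let $X_1$ be its unit ball in that norm. If $H\in\mu X_1$ and $0<\nu<1/P$, then $(1-\nu)H(t)\sinc(\nu t)$ belongs to $B_\pi(\mu)$. Letting $\nu\to0$, we see that the balls cover $\mu X_1$.

Each ball meets $X$ in a convex set $Y$ with $\frac12(Y-Y)\subset(\cD+\beta)X_1$. The Brunn--Minkowski inequality gives
\begin{equation}\label{eq:BM}
\vol\tfrac12(Y-Y)\ge\vol Y
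\end{equation}
for every bounded convex set $Y$. Comparing volumes, we find $\mu^P\le2^{\cR P+A_\beta}(\cD+\beta)^P$. Take $P$th roots, let $P\to\infty$, and then let $\beta\to0$. \qed

\appendix

The first lemma inverts the moving averages. Its proof is the convexity argument familiar from P\'olya's criterion for characteristic functions.

\begin{lemma}\label{lem:inverse}
If $N\le\lambda$, there are real numbers $d_k=O(k^{-2})$, independent of $f$, such that $f(t)=\sum_kd_kF(t-k)$ and $\sum_k|d_k|\le\kappa$.
\end{lemma}

\begin{proof}
On $[-\pi,\pi]$ we have $\hat f=W\hat F$, where
\[
W(\omega)=\Big(\frac{N\sin(\omega/2\lambda)}{\sin(N\omega/2\lambda)}\Big)^r
\]
is smooth, even and positive. Since $|\sin Nx|\le N|\sin x|$, the second derivative of $\ln(\sin x/\sin Nx)$, namely $N^2/\sin^2Nx-1/\sin^2x$, is nonnegative. So $W$ is log-convex, hence convex. Let $d_k=\frac1\pi\int_0^\pi W(\omega)\cos k\omega\,d\omega$. Then $d_0>0$, and for $k\ne0$ two integrations by parts give
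\[
d_k=\frac1{\pi k^2}\int_0^\pi W''(\omega)\big((-1)^k-\cos k\omega\big)\,d\omega .
\]
Thus $d_k=O(k^{-2})$ and $(-1)^kd_k\ge0$. The series $\sum_kd_ke^{-ik\omega}$ converges uniformly to $W$ on $[-\pi,\pi]$, which gives the expansion of $f$. Moreover,
\[
\sum_k|d_k|=W(\pi)\le(x/\sin x)^r,\qquad x=\frac\pi{2\lambda'}\le\frac\pi2 .
\]
By the product formula for the sine, $x^{-2}\ln(x/\sin x)$ increases on $(0,\pi)$. Hence $\ln(x/\sin x)\le\ln(\pi/2)/\lambda'^2$.
\end{proof}

The next lemma is a variant of the classical Valiron--Tschakaloff formula for bounded functions of exponential type (see \cite{Higgins} for series of this kind).

\begin{lemma}\label{lem:interp}
For $a\in\frac12+\Z$, $n\in\Z$ and $t\in\R$, let
\begin{equation}\label{eq:k}
k_a(t,n)=\frac{t-a}{n-a}\sinc(t-n)=\sinc(t-n)-\sinc(a-n)\cos\pi(t-a).
\end{equation}
Then $\sum_n|k_a(t,n)|\le\pi|t-a|$, and every $H\in\U$ satisfies
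\begin{equation}\label{eq:valiron}
H(t)=H(a)\cos\pi(t-a)+\sum_nH(n)k_a(t,n).
\end{equation}
\end{lemma}

\begin{proof}
The two expressions in \eqref{eq:k} agree because $\cos\pi(a-n)=0$, so that $\sin\pi(t-n)=\cos\pi(t-a)\sin\pi(a-n)$. The bound follows from the Cauchy--Schwarz inequality and $\sum_n(n-a)^{-2}=\pi^2$. The function $(H(t)-H(a)\cos\pi(t-a))/(t-a)$ is entire, of type at most $\pi$, and square integrable on $\R$. Its value at $n$ is $H(n)/(n-a)$. Apply \eqref{eq:shannon} to it.
\end{proof}

In the last two lemmas we write
\[
\psi(t)=\sinc(t)+\sinc(t-1)=\frac{\sin\pi t}{\pi t(1-t)} .
\]

\begin{lemma}\label{lem:kernel}
Let $0<\alpha\le1/2$ and $\phi(t)=\sinc(t)\sinc(\alpha t)$. For all $t\in\R$ and all bounded sequences $v$,
\[
\sum_n|\psi(t-n)|\le\frac8\pi,\qquad\sum_n|\phi(t-n)|\le C\ln\frac1\alpha,
\]
\[
\Big|\sum_n(v_n+v_{n-1})\phi(t-n)-\sum_nv_n\psi(t-n)\Big|\le C\|v\|_\infty\,\alpha\ln\frac1\alpha .
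\]
\end{lemma}

\begin{proof}
For the first bound we may assume $0<t<1$, by periodicity and continuity. The sums over $n<0$ and $n>0$ telescope, and
\[
\sum_n|\psi(t-n)|=\frac{\sin\pi t}\pi\Big(\frac1{t(1-t)}+\frac1t+\frac1{1-t}\Big)=\frac{2\sin\pi t}{\pi t(1-t)}\le\frac8\pi,
\]
because $\sin\pi t\le4t(1-t)$.

For the other two, put $s(x)=\sinc(\alpha x)$ and
\[
\chi(x)=\phi(x)+\phi(x-1)-\psi(x)=\psi(x)\big(s(x-1)-1\big)+\sinc(x)\big(s(x)-s(x-1)\big).
\]
The difference in the third bound is $\sum_nv_n\chi(t-n)$. Both $\sinc$ and its derivative are at most $C/(1+|x|)$ in absolute value. Hence $|s(x-1)-1|\le C\min\{1,\alpha(1+|x|)\}$ and $|s(x)-s(x-1)|\le C\alpha/(1+\alpha|x|)$. Since also $|\psi(x)|\le C/(1+|x|)^2$, we get
\[
\alpha|\phi(x)|+|\chi(x)|\le C\min\Big\{\frac\alpha{1+|x|},\ \frac1{(1+|x|)^2}\Big\}.
\]
The sum of the right side over $x\in t+\Z$ is at most $C\alpha\ln(1/\alpha)$.
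\end{proof}

\begin{lemma}\label{lem:table}
Let $m=2^\ell\ge4$, let $Z=(\sigma\Z\cap[0,m))^L$, and let $V$ be as in \eqref{eq:K}. There is a map $T:Z\to\R^L$, taking at most $V^{-1}m^L2^{C\ell m^2}$ values, with the following property. Let $(z_n)_{n\in\Z}$ be any sequence whose blocks belong to $Z$, and let $e=z-Tz$, with $T$ applied block by block. Then $e_n=v_n+v_{n-1}$ for a sequence with $\|v\|_\infty\le m$, and the function $E(t)=\sum_nv_n\psi(t-n)$ satisfies
\begin{equation}\label{eq:E}
|E(t)|\le1+\frac Cm,\qquad|E(a)|\le\frac C{m^2},\qquad\sum_ne_nk_a(t,n)=E(t)-E(a)\cos\pi(t-a)
\end{equation}
for all $t\in\R$ and $a\in\Gamma$.
\end{lemma}

\begin{proof}
We find a subset of $K$, of nearly the same volume per coordinate, whose elements can be placed side by side. We then cover $Z$ by its translates.

\emph{Step 1: the subset.} Consider the following linear functionals of $H\in\U$:
\begin{enumerate}
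\item[(a)] $H(n)$, for the integers $n$ within distance $m^2$ of $\frac12$ or of $L+\frac12$;
\item[(b)] $H(a)$, for $a\in\Gamma\cap[0,L]$;
\item[(c)] $\sum_{n\in I}H(n)\sinc(a-n)$, for $a\in\Gamma\cap[-L,2L]$;
\item[(d)] $\sum_{n=1}^{jm}(-1)^nH(n)$, for $1\le j\le m^2$.
\end{enumerate}
There are $9m^2$ of them, and each takes values in $[-L,L]$. Dividing $[-L,L]$ into $L^2$ intervals of length $2\sigma$ divides $\U$ into at most $L^{18m^2}$ convex classes. Their images under $H\mapsto(H(n))_{n\in I}$ cover $K$. So one image $Y$ has volume at least $VL^{-18m^2}$. Put $K'=\frac12(Y-Y)\subset Q$. By \eqref{eq:BM},
\[
\vol K'\ge VL^{-18m^2}.
\]
Taking half the difference of two members of the class, we see that each element of $K'$ equals $(H(n))_{n\in I}$ for some $H\in\U$ at which all the functionals (a)--(d) are at most $\sigma$ in absolute value. We call such an $H$ an \emph{extension} of that element.

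\emph{Step 2: the map $T$.} Draw points $\zeta$ independently and uniformly from $[-1,m+1]^L$. For $z\in Z$, the set $z-K'$ lies in this cube. Hence $z-\zeta\in K'$ with probability $\nu=\vol K'/(m+2)^L$. Since $|Z|=m^{4L}$, a union bound shows that $\lfloor4\nu^{-1}L\ln m\rfloor+1$ points can be chosen so that every $z\in Z$ has $e':=z-\zeta\in K'$ for one of them. Fix such a $\zeta$ for each $z$.

Let $\theta=\sum_{n\in I}(-1)^ne'_n$. By (d), $|\theta|\le\sigma$. Define $Tz$ by adding $\theta$ to the last coordinate of $\zeta$. Then $e=z-Tz$ differs from $e'$ only in that coordinate, and by at most $\sigma$. As $L$ is even,
\begin{equation}\label{eq:zero}
\sum_{n\in I}(-1)^ne_n=0 .
\end{equation}
Given $\zeta$, the number $\theta$ is determined by $\sum_{n\in I}(-1)^nz_n$, which takes at most $mL^2$ values. Using $(m+2)^L\le m^L\exp(2m^2)$, we see that the number of values of $T$ is at most
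\[
mL^2\,(4L\ln m+1)\,(m+2)^L\,V^{-1}L^{18m^2}\le V^{-1}m^L2^{C\ell m^2}.
\]

\emph{Step 3: the sequence $v$.} Now let $e$ be as in the statement. For $n\in I+jL$, put
\[
v_n=(-1)^n\sum_{i=jL+1}^n(-1)^ie_i .
\]
By \eqref{eq:zero}, $v$ vanishes on $L\Z$. It follows that $e_n=v_n+v_{n-1}$ for all $n$. By (d) and $|e'_i|\le1$, we have $|v_n|\le\sigma+m-1\le m$. For every block $B$, summation by parts gives
\begin{equation}\label{eq:block}
\sum_{n\in B}e_n\sinc(t-n)=\sum_{n\in B}v_n\psi(t-n).
\end{equation}
Summing over the blocks and using the second expression in \eqref{eq:k}, we obtain the identity in \eqref{eq:E}.

\emph{Step 4: the bounds on $E$.} The construction is invariant under translation by $L$, so it suffices to consider $a\in\Gamma\cap[0,L]$ and $t\in[a,a+m]$. By (c) and \eqref{eq:block}, each of the blocks $I-L$, $I$ and $I+L$ contributes at most $2\sigma$ to $E(a)$. All other indices satisfy $|a-n|\ge L$. Hence
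\[
|E(a)|\le6\sigma+m\sum_{|a-n|\ge L}|\psi(a-n)|\le6\sigma+\frac{Cm}L\le\frac C{m^2}.
\]

Let $H$ be an extension of the vector $e'$ belonging to the block $I$. By \eqref{eq:valiron} and the identity in \eqref{eq:E},
\begin{equation}\label{eq:compare}
E(t)-H(t)=\big(E(a)-H(a)\big)\cos\pi(t-a)+\sum_n\big(e_n-H(n)\big)k_a(t,n).
\end{equation}
The first term is at most $C/m^2$ in absolute value, by (b).

For $1-m^2\le n\le L+m^2$ we have $|e_n-H(n)|\le3\sigma$. For $n\in I$ this holds by construction. For the other $n$ in this range, (a) gives $|H(n)|\le\sigma$, and (a) applied to the neighboring block gives $|e_n|\le2\sigma$. By Lemma~\ref{lem:interp}, these indices contribute at most $3\sigma\pi m$ to \eqref{eq:compare}.

For all remaining $n$ we use $|e_n-H(n)|\le3$ and $|k_a(t,n)|\le m/(\pi|t-n||a-n|)$. Since $t$ and $a$ lie in $[\frac12,L+\frac12]$, these indices contribute at most
\[
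\frac{6m}\pi\sum_{i\ge1}\Big(m^2+i-\frac12\Big)^{-2}\le\frac6{\pi m}.
\]
Thus $|E(t)-H(t)|\le C/m$. As $|H(t)|\le1$, the proof is complete.
\end{proof}

\end{document}
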